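\documentclass[11pt,letterpaper]{amsart}
\usepackage{amssymb,amsmath,amsthm,bbm,fullpage}
\usepackage[T1]{fontenc}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\renewcommand{\vec}[1]{\mathbf{#1}}
\newcommand{\reals}{\mathbb{R}}
\newcommand{\trans}{\intercal}
\newcommand{\ones}{\mathbbm{1}}
\newcommand{\What}{\widehat{\vec{W}}}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\rank}{rank}

\title{A short proof of convergence for multi-class logistic regression}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
  We return to a theorem of Rychlik on the multi-class logistic
  regression network, or soft-max layer. For training data of full
  rank, the cross-entropy loss has a positive second derivative on
  centered weights, and gradient descent converges without a
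  regularizer whenever a minimum exists. We prove this by taking the
  logarithm of the soft-max function instead of its derivative. The
  Mean Value Theorem for the scalar logarithm gives two inequalities
  for increments of the gradient, from which positivity and
  convergence follow in a few lines each. No compactness argument,
  descent lemma or Baillon--Haddad theorem is needed. The proof yields
  an explicit geometric rate from every starting point, for any number
  of classes.
\end{abstract}

\maketitle

\section{Notation and definitions}

Let $\vec{X}$ be the $D\times N$ matrix whose columns are the training
vectors $\vec{x}^{(n)}$, and let $C\ge2$ be the number of classes. The
targets are the columns of a real $C\times N$ matrix $\vec{T}$. We
assume only that each of them sums to $1$. For a $C\times D$ weight
matrix $\vec{W}$, the output of the network is the $C\times N$ matrix
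$\vec{Y}=\vec{Y}(\vec{W})$ with entries
\[
  y_i^{(n)}=\frac{\exp\,(\vec{W}\vec{X})_{in}}
                 {\sum_{j=1}^C\exp\,(\vec{W}\vec{X})_{jn}} .
\]
Its columns also sum to $1$. Its smallest entry is denoted by
$\mu(\vec{W})>0$. The \emph{cross-entropy loss} is
\[
  L(\vec{W})=-\langle\vec{T},\log\vec{Y}\rangle ,
\]
where the logarithm acts entrywise. Throughout,
$\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ are the Frobenius inner
product and norm, and $\ones\in\reals^C$ is the vector of ones.

A \emph{shift} $\vec{W}\mapsto\vec{W}+\ones\vec{c}^\trans$ changes
neither $\vec{Y}$ nor $L$. Every $\vec{W}$ has exactly one shift in
\[
  Z=\{\vec{W}\,:\,\ones^\trans\vec{W}=0\},
\]
obtained by subtracting the column means. Note that a matrix with zero
column sums is orthogonal to every matrix $\ones\vec{c}^\trans$ of the
same size.

Let $0\le a\le b$ be the square roots of the extreme eigenvalues of
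$\vec{X}\vec{X}^\trans$. For matrices of matching sizes,
\[
  a\|\vec{U}\|\le\|\vec{U}\vec{X}\|\le b\|\vec{U}\|,
  \qquad \|\vec{E}\vec{X}^\trans\|\le b\|\vec{E}\| .
\]
We have $a>0$ iff $\rank\vec{X}=D$, and then $K(\vec{X})=b/a$ is the
condition number of $\vec{X}$. The Hessian at $\vec{W}$, restricted to
$Z$, is denoted by $\vec{H}_Z$, and
$K(\vec{H}_Z)=\lambda_{\max}/\lambda_{\min}$ is the ratio of its
extreme eigenvalues.

We shall prove the main result of \cite{rychlik} in the following
quantitative form.

\begin{theorem}[Positivity and convergence]\label{thm:main}
  Suppose that $\rank\vec{X}=D$.
  \begin{enumerate}
  \item For every $\vec{W}$ and every $\vec{U}\in Z$,
    \[ D^2L(\vec{W})(\vec{U},\vec{U})\ge\mu(\vec{W})\,a^2\|\vec{U}\|^2 . \]
    Thus $L$ is strictly convex on $Z$ and has at most one minimum
    $\What$ there. The global minima of $L$, if there are any, are
    exactly the shifts of $\What$.
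  \item Suppose that $\What$ exists, and let $0<\eta<2/b^2$. For every
    $\vec{W}_0\in Z$, the gradient descent iterates
    $\vec{W}_{k+1}=\vec{W}_k-\eta\nabla L(\vec{W}_k)$ satisfy
    \[
      \|\vec{W}_k-\What\|^2\le(1-\gamma)^k\,\|\vec{W}_0-\What\|^2,
      \qquad
      \gamma=\frac{\eta\,(2-\eta b^2)\,\mu(\What)\,a^2}
                  {1+a\|\vec{W}_0-\What\|}\in(0,1] .
    \]
    Shifting $\vec{W}_0$ shifts all the iterates equally, so every
    initial matrix leads to a global minimum.
  \item At every $\vec{W}$,
    \[
      K(\vec{H}_Z)\le K(\vec{X})^2\,
      \frac{\max_{n,\,i<j}\;y_i^{(n)}y_j^{(n)}}
           {\min_{n,\,i<j}\;y_i^{(n)}y_j^{(n)}} .
    \]
  \end{enumerate}
\end{theorem}

In \cite{rychlik}, part (1) appears without a constant, the rate of
convergence is estimated asymptotically, and part (3) is given for
$C=2$. That paper also has an appendix theorem on the spectrum of
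$\diag(\vec{y})-\vec{y}\vec{y}^\trans$. We do not need it, but
Appendix~\ref{sec:spectrum} reduces it to Rolle's theorem.

\subsection{Related reading}
The shortest earlier route to parts (1) and (2) that we know of is
assembled from standard results, in five steps.
\begin{enumerate}
\item[(i)] Differentiate the soft-max function and recognize the
  Hessian as a sum of variances \cite{mcfadden}, \cite[p.~74]{boyd}.
\item[(ii)] Bound the Hessian from above and integrate, to see that
  the gradient is Lipschitz \cite[Proposition~4]{gao-pavel}.
\item[(iii)] Deduce co-coercivity from the Baillon--Haddad theorem
  \cite[Corollary~2]{gao-pavel}, which keeps the iterates bounded.
  Alternatively, use the descent lemma and show that the level sets in
  $Z$ are bounded.
\item[(iv)] Bound the Hessian from below on a compact convex set
  containing the iterates, and integrate again. For good explicit
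  constants one estimates the third derivative, as in \cite{bach} and
  \cite{freund} for two classes.
\item[(v)] Expand the squared distance to the minimum
  \cite[Section~2.1.5]{nesterov}.
\end{enumerate}
We keep (v) and replace (i)--(iv) by Lemma~\ref{lem:main}. For
positivity alone, step (i) already takes only a few lines, and we
claim no saving on that fragment. The saving is that an argument of
similar length now does the work of all four steps.

Several ingredients are classical. The sum in \eqref{eqn:key} below is
the Jeffreys divergence, and \eqref{eqn:key} is its usual expression in
an exponential family \cite{kullback}. It reflects the duality between
log-sum-exp and entropy, which \cite{gao-pavel} mentions as another way
to obtain (ii). Inequality \eqref{eqn:first} is the known
co-coercivity, while \eqref{eqn:second} has the shape of a standard
inequality for self-concordant functions
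\cite[Section~4.1]{nesterov}. Our contribution is to read both
inequalities off the same scalar mean value. Existence of the minimum,
and condition number bounds for more than two classes, are studied in
\cite{nwaigwe}. The proofs below rely on none of these works.

\section{The gradient and its increments}

No assumption on the rank of $\vec{X}$ is made in this section.

\subsection{The gradient}
Taking logarithms in the definition of $\vec{Y}$ gives
\begin{equation}\label{eqn:log}
  \log\vec{Y}=\vec{W}\vec{X}-\ones\vec{z}^\trans,
  \qquad z_n=\log\sum_{j}\exp\,(\vec{W}\vec{X})_{jn}.
\end{equation}
Hence $L(\vec{W})=\sum_nz_n-\langle\vec{T},\vec{W}\vec{X}\rangle$, a
smooth function. The derivative of $z_n$ with respect to
$(\vec{W}\vec{X})_{in}$ is $y_i^{(n)}$, so
$DL(\vec{W})\vec{U}=\langle\vec{Y}-\vec{T},\vec{U}\vec{X}\rangle$. This
is the gradient formula of \cite{rychlik}:
\begin{equation}\label{eqn:gradient}
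  \nabla L(\vec{W})=(\vec{Y}-\vec{T})\,\vec{X}^\trans .
\end{equation}
The gradient is unchanged by shifts. It lies in $Z$, because
$\vec{Y}-\vec{T}$ has zero column sums.

\subsection{Two inequalities}
Fix $\vec{W}$ and $\vec{U}$. Write $\vec{Y}=\vec{Y}(\vec{W})$ and
$\vec{Y}'=\vec{Y}(\vec{W}+\vec{U})$, and put
\[
  \vec{E}=\vec{Y}'-\vec{Y},\qquad
  \vec{R}=\log\vec{Y}'-\log\vec{Y},\qquad
  \vec{G}=\nabla L(\vec{W}+\vec{U})-\nabla L(\vec{W})=\vec{E}\vec{X}^\trans .
\]
By \eqref{eqn:log}, $\vec{R}=\vec{U}\vec{X}-\ones\vec{c}^\trans$ for
some $\vec{c}\in\reals^N$. Since $\vec{E}$ has zero column sums,
\begin{equation}\label{eqn:key}
  \langle\vec{G},\vec{U}\rangle
  =\langle\vec{E},\vec{U}\vec{X}\rangle
  =\langle\vec{E},\vec{R}\rangle
  =\sum\,(y'-y)(\log y'-\log y),
\end{equation}
where $y,y'$ run over corresponding entries of $\vec{Y},\vec{Y}'$. The
classes are no longer coupled, so we can estimate one entry at a time.

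\begin{lemma}[Increments of the gradient]\label{lem:main}
  Let $\varphi(s)=s^2/(1+s)$, an increasing function of $s\ge0$. Then
  \begin{align}
    b^2\langle\vec{G},\vec{U}\rangle&\ge\|\vec{G}\|^2
      &&\text{for all $\vec{U}$,}\label{eqn:first}\\
    \langle\vec{G},\vec{U}\rangle&\ge\mu(\vec{W})\,\varphi(\|\vec{U}\vec{X}\|)
      &&\text{for $\vec{U}\in Z$.}\label{eqn:second}
  \end{align}
\end{lemma}

\begin{proof}
  Consider one entry, with $\delta=y'-y$ and $r=\log y'-\log y$. By the
  Mean Value Theorem,
  \begin{equation}\label{eqn:mvt}
    \delta=m\,r\qquad\text{for some $m$ between $y$ and $y'$.}
  \end{equation}
  Thus $0<m\le1$ and $\mu(\vec{W})\le y\le m+|\delta|\le m(1+\|\vec{R}\|)$.
  Consequently
  \[
    \delta r=\frac{\delta^2}{m}\ge\delta^2,
    \qquad
    \delta r=mr^2\ge\frac{\mu(\vec{W})\,r^2}{1+\|\vec{R}\|}.
  \]
  Summing and using \eqref{eqn:key}, we get
  $\langle\vec{G},\vec{U}\rangle\ge\|\vec{E}\|^2$ and
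  $\langle\vec{G},\vec{U}\rangle\ge\mu(\vec{W})\varphi(\|\vec{R}\|)$.
  Now $\|\vec{G}\|\le b\|\vec{E}\|$ gives \eqref{eqn:first}. If
  $\vec{U}\in Z$, then $\vec{U}\vec{X}$ is orthogonal to
  $\ones\vec{c}^\trans$, so $\|\vec{R}\|\ge\|\vec{U}\vec{X}\|$. This
  gives \eqref{eqn:second}.
\end{proof}

\section{Positivity of the second derivative}

\begin{proof}[Proof of Theorem~\ref{thm:main}(1)]
  Replace $\vec{U}\in Z$ by $h\vec{U}$ in \eqref{eqn:second}, divide by
  $h^2$, and let $h\to0$. The result is
  \begin{equation}\label{eqn:positivity}
    D^2L(\vec{W})(\vec{U},\vec{U})
    \ge\mu(\vec{W})\|\vec{U}\vec{X}\|^2
    \ge\mu(\vec{W})\,a^2\|\vec{U}\|^2 .
  \end{equation}
  Since $a>0$, the loss is strictly convex on $Z$ and has at most one
  minimum there. By shift invariance, a matrix minimizes $L$ iff its
  shift in $Z$ minimizes $L$ on $Z$.
\end{proof}

\begin{remark}[Arbitrary rank]
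  Inequality \eqref{eqn:positivity} holds for every $\vec{X}$, and its
  left side is unchanged by shifts of $\vec{U}$. Thus
  $D^2L(\vec{W})(\vec{U},\vec{U})\ge0$ for all $\vec{U}$, and equality
  forces every column of $\vec{U}\vec{X}$ to be a multiple of $\ones$.
  Conversely, $L$ is constant along any such direction. This is the
  degeneracy condition of \cite{rychlik}.
\end{remark}

\section{The rate of convergence of Gradient Descent}

\subsection{Stability and the global rate}
Let $\boldsymbol\Phi(\vec{W})=\vec{W}-\eta\nabla L(\vec{W})$. By
\eqref{eqn:gradient}, this map preserves $Z$ and commutes with shifts.

\begin{proof}[Proof of Theorem~\ref{thm:main}(2)]
  We have
  $\boldsymbol\Phi(\vec{W}+\vec{U})-\boldsymbol\Phi(\vec{W})=\vec{U}-\eta\vec{G}$.
  Expanding the square and applying \eqref{eqn:first},
  \begin{equation}\label{eqn:step}
    \|\vec{U}-\eta\vec{G}\|^2
    \le\|\vec{U}\|^2-\eta(2-\eta b^2)\langle\vec{G},\vec{U}\rangle
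    \le\|\vec{U}\|^2 .
  \end{equation}
  So $\boldsymbol\Phi$ does not increase distances. It fixes $\What$,
  and hence the errors $\vec{U}_k=\vec{W}_k-\What\in Z$ satisfy
  $\|\vec{U}_k\|\le\|\vec{U}_0\|$. For $\vec{W}=\What$ and
  $\vec{U}=\vec{U}_k$, inequality \eqref{eqn:second} gives
  \[
    \langle\vec{G},\vec{U}_k\rangle
    \ge\mu(\What)\,\varphi(a\|\vec{U}_k\|)
    \ge\frac{\mu(\What)\,a^2}{1+a\|\vec{U}_0\|}\,\|\vec{U}_k\|^2 .
  \]
  Then \eqref{eqn:step} yields
  $\|\vec{U}_{k+1}\|^2\le(1-\gamma)\|\vec{U}_k\|^2$. Finally,
  $0<\gamma\le\mu(\What)\le1/2$, because $0<\eta(2-\eta b^2)\le1/b^2$.
\end{proof}

Positivity and convergence are now proved. A slightly better bound on
$m$ recovers the larger range of learning rates known from B\"ohning's
bound on the Hessian \cite{bohning}.

\begin{remark}[The range of learning rates]
  If $y\ne y'$, then $1/m$ in \eqref{eqn:mvt} is the average of the
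  convex function $1/s$ between $y$ and $y'$. So $m\le(y+y')/2$ in all
  cases, and $\sum_im_i\le1$ in each column. Also $\sum_i\delta_i=0$
  implies $2|\delta_i|\le\sum_j|\delta_j|$. By the Cauchy--Schwarz
  inequality,
  \[
    \sum_i\frac{\delta_i^2}{m_i}\ge\Big(\sum_i|\delta_i|\Big)^2
    \ge2\sum_i\delta_i^2 .
  \]
  Thus $b^2$ may be replaced by $b^2/2$ in \eqref{eqn:first} and in
  Theorem~\ref{thm:main}(2), which then covers $0<\eta<4/b^2$.

  The constant $4$ cannot be increased. Take $C=2$, $D=N=1$,
  $\vec{X}=1$ and $\vec{T}=(\frac12,\frac12)^\trans$. On
  $\vec{W}=(w,-w)^\trans$ the iteration is
  $w\mapsto w-\frac\eta2\tanh w$. For $\eta>4$ the equation
  $w=\frac\eta4\tanh w$ has a positive root, and this root has period
  two.
\end{remark}

\subsection{The asymptotic rate and the condition number}
For $\vec{U}\in Z$, with the Hessian taken at $\What$,
\[
  \boldsymbol\Phi(\What+\vec{U})-\What
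  =(\vec{I}-\eta\vec{H}_Z)(\vec{U})+o(\|\vec{U}\|).
\]
The symmetric operator $\vec{I}-\eta\vec{H}_Z$ has operator norm
$\theta=\max(|1-\eta\lambda_{\min}|,|1-\eta\lambda_{\max}|)$. By part
(1), $\theta<1$ when $0<\eta<2/\lambda_{\max}$. Iterates starting near
$\What$ then converge with asymptotic ratio at most $\theta$. The
choice $\eta=2/(\lambda_{\min}+\lambda_{\max})$ gives the rate
$\theta=(K-1)/(K+1)$ of \cite{rychlik}, where $K=K(\vec{H}_Z)$. It
remains to bound $K$.

\begin{proof}[Proof of Theorem~\ref{thm:main}(3)]
  Let $\vec{U}\in Z$, fix a column $n$, and write
  $\vec{u}=\vec{u}^{(n)}=\vec{U}\vec{x}^{(n)}$. In this column
  \eqref{eqn:mvt} reads $\delta_i=m_i(u_i-c)$, and $\sum_i\delta_i=0$
  forces $c=\sum_jm_ju_j/\sum_jm_j$. Replace $\vec{U}$ by $h\vec{U}$
  and let $h\to0$. Then $m_i\to y_i$, so
  $\delta_i/h\to\sum_jy_iy_j(u_i-u_j)$. Since
  $\langle\vec{G},\vec{U}\rangle=\langle\vec{E},\vec{U}\vec{X}\rangle$,
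  multiplying by $u_i$ and summing gives the familiar formula
  \[
    D^2L(\vec{W})(\vec{U},\vec{U})
    =\sum_n\sum_{i<j}y_i^{(n)}y_j^{(n)}\big(u_i^{(n)}-u_j^{(n)}\big)^2 .
  \]
  As $\sum_iu_i=0$, we have $\sum_{i<j}(u_i-u_j)^2=C\|\vec{u}\|^2$.
  Without the weights $y_i^{(n)}y_j^{(n)}$, the double sum would
  therefore equal $C\|\vec{U}\vec{X}\|^2$. Hence
  \[
    Ca^2\min_{n,\,i<j}y_i^{(n)}y_j^{(n)}
    \le\lambda_{\min}\le\lambda_{\max}\le
    Cb^2\max_{n,\,i<j}y_i^{(n)}y_j^{(n)} . \qedhere
  \]
\end{proof}

For two classes the only pair is $(i,j)=(1,2)$, and we obtain exactly
the bound in \cite{rychlik}.

\appendix
\section{The spectrum of the soft-max Jacobian}\label{sec:spectrum}

The following is the appendix theorem of \cite{rychlik}; see also
\cite{watson}. Our proof is the usual determinant computation for a
rank-one perturbation \cite{golub}, arranged so that the result is a
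derivative. No case distinctions are then needed.

\begin{theorem}[Eigenvalues and multiplicities]
  Let $\vec{y}\in[0,1]^C$ have sum $1$, and let
  $\vec{Q}=\diag(\vec{y})-\vec{y}\vec{y}^\trans$ and
  $P=\{j:y_j>0\}$. Let $v_1<\dots<v_\ell$ be the distinct positive
  entries of $\vec{y}$, where $v_s$ occurs $\nu_s$ times. The complete
  list of eigenvalues of $\vec{Q}$ is:
  \begin{enumerate}
  \item $0$, with multiplicity $C-|P|+1$, the eigenspace consisting of
    the vectors constant on $P$;
  \item each $v_s$, with multiplicity $\nu_s-1$;
  \item one simple eigenvalue in each interval $(v_s,v_{s+1})$,
    $1\le s<\ell$.
  \end{enumerate}
\end{theorem}

\begin{proof}
  Let $p(t)=\prod_j(1-ty_j)$, a polynomial of degree $|P|$. The identity
  $\det(\vec{A}+\vec{u}\vec{v}^\trans)
  =(1+\vec{v}^\trans\vec{A}^{-1}\vec{u})\det\vec{A}$, for invertible
  $\vec{A}$, together with $1=\sum_jy_j$, gives for small $t$
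  \[
    \det(\vec{I}-t\vec{Q})
    =p(t)\Big(1+\sum_j\frac{ty_j^2}{1-ty_j}\Big)
    =p(t)\sum_j\frac{y_j}{1-ty_j}=-p'(t).
  \]
  So the non-zero eigenvalues of $\vec{Q}$ are the reciprocals of the
  roots of $p'$, with multiplicities. Now $p'$ vanishes to order
  $\nu_s-1$ at $1/v_s$, and by Rolle's theorem it has a root in each of
  the $\ell-1$ gaps between these points. This accounts for all
  $|P|-1$ of its roots, proving (2) and (3). The remaining $C-|P|+1$
  eigenvalues are $0$. The vectors constant on $P$ form a space of that
  dimension, and $\vec{Q}$ annihilates them because
  $(\vec{Q}\vec{u})_i=\sum_jy_iy_j(u_i-u_j)$.
\end{proof}

Item (3) must refer to the positive entries only, as it does in the
proof given in \cite{rychlik}. For example, $\vec{y}=(1,0)^\trans$
gives $\vec{Q}=0$.

\end{document}
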